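# A Square-Root Threshold for Transfer Learning with Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning under generalized target shift looks for a projection of the features whose class-conditional distributions agree across domains. The projection is fitted by minimizing a non-convex matching loss, and it has been open when this can be done efficiently. We study one noisily labeled source and one unlabeled target, with $k$ invariant components among $d$ features and the rest of the target distribution redrawn at random. Polynomially many samples identify the components once $k\ge d^{\epsilon}$, but the computational threshold is $k=\sqrt d$. For $k\ge d^{1/2+\epsilon}$, gradient descent from a spectral starting point recovers the components and the label-shift weights in polynomial time, without knowing the noise rates. For $k\le d^{1/2-\epsilon}$, no polynomial estimator of degree $o(d^\epsilon)$ asymptotically improves on a constant guess of the components, the target class prior, or a target label. Moreover, any efficient recovery algorithm in this range would solve planted systems of random polynomial equations from polynomially fewer equations than known methods need.

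## 1 Introduction

In unsupervised transfer learning, we observe labeled examples from a source distribution $P^S_{XY}$ and unlabeled examples from a target distribution $P^T_{XY}$. Under generalized target shift, both $P_Y$ and $P_{X|Y}$ change [24]. Transfer then relies on *conditional invariant components* $W^\top X$, whose distribution given $Y$ is the same in both domains [8].

Yu et al. [23] extended this approach to noisy source labels. They reweight the noisy source classes and match the result to the target by a denoising maximum mean discrepancy (MMD). Their identification theorem assumes a linear independence condition on the learned projection, and their convergence theorem holds that projection fixed. Since the loss is non-convex, they leave open whether the learned $W$ approaches the true one. This question decides whether the framework gives an algorithm or only a criterion.

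We address it under the causal premise of the framework, that the changing mechanisms change independently. Let $X\in\mathbb R^d$ have $k$ invariant components. We allow any source with well-conditioned moments, and let the non-invariant moments of the target be random. Gaussian mixtures with many random means, whose non-invariant coordinates are redrawn in the target, are an example. We prove three things.

1. **Identification.** For $k\ge d^\epsilon$, the denoising MMD has no spurious zeros and grows quadratically away from the truth (Theorem 1).
2. **Efficient recovery.** For $k\ge d^{1/2+\epsilon}$, a spectral step followed by gradient descent converges to the truth in polynomial time (Theorem 2). The invariant components may be a vanishing fraction of the features.
3. **A matching barrier.** For $k\le d^{1/2-\epsilon}$, low-degree polynomial estimators fail at every sample size (Theorem 3). Any efficient recovery algorithm would solve planted polynomial systems beyond the known threshold (Theorem 4).

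Thus, between $d^\epsilon$ and $\sqrt d$, the loss has the right minimizer and the data determine it, yet it appears impossible to compute. Label noise does not move this threshold: the algorithm tolerates unknown noise, and the barrier persists with clean labels.

The lower bounds are of the usual average-case kind. Theorem 3 is unconditional but concerns a restricted class of estimators. Theorem 4 concerns all algorithms but is a reduction.

## 2 Related Work

### 2.1 Conditional Invariant Components

Matching marginal distributions can fail to match classes [25]. Guarantees that exclude this failure use conditions on the learned map [8, 23], linear structural models [4], or several labeled sources [22]. Dharmakeerthi et al. [7] analyze the landscape of a second-moment matching loss when the target covariance dominates that of the source. Gu et al. [9] prove worst-case NP-hardness for invariant prediction from labeled environments. To our knowledge, no average-case computational threshold was known for learning invariant representations.

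### 2.2 Planted Subspace Problems

Király et al. [15] observed that a common marginal is a subspace on which differences of cumulants vanish, and recovered it algebraically from many distributions. We use this viewpoint with only two domains. Over finite fields, finding a subspace on which given forms vanish underlies oil-and-vinegar signatures [14]. Recent work on its planted version points to a threshold at half the ambient dimension [17]. Our threshold instead resembles those for planted clique [1] and database alignment [5].

Our spectral step is a two-sample form of tensor unfolding [18]. The lower bound uses the low-degree framework for testing [16] and estimation [21]. Its trace computation follows the second-moment calculation for broken samples [2], and our passage from testing to estimation adapts the proof of the level inequalities [19]. Enlarging a hidden subspace by taking copies, as we do in Theorem 4, also occurs in the MAYO signature scheme [3].

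## 3 Independent Shifts

We fix the number of classes $c$ and a moment order $\ell\ge4$, and let $d\to\infty$. Constants in $O(\cdot)$ may depend on $c$ and $\ell$. We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the operator norm of a matrix and the Frobenius norm of a tensor.

**Domains.** Let $V\subset\mathbb R^d$ be an unknown subspace of known dimension $k<d$. Let $\Pi$ be its orthogonal projector and $\Pi^\perp=I-\Pi$. Conditional invariance means
$$P^S_{\Pi X|Y}=P^T_{\Pi X|Y}.\tag{1}$$
The source and target class priors are $\pi$ and $\alpha$. We observe $m$ source pairs $(X,\hat Y)$ and $n$ target feature vectors. The label noise is independent of $X$ given $Y$, with transition matrix $Q_{yj}=P(\hat Y=j\mid Y=y)$. Put $\Lambda=\mathrm{diag}(\pi)Q$, so that $\|\Lambda\|\le1$. The correct weights for the noisy classes, called $\beta_\rho$ in [23], are $\beta^*=\Lambda^{-1}\alpha$.

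**Tensors.** Let $\mathcal S_d$ be the space of symmetric tensors of order $\ell$ on $\mathbb R^d$. For $A\in\mathcal S_d$ we use the following notation.

- $\mathrm{mat}(A)$ is its $d\times d^{\ell-1}$ unfolding.
- $A[W_1,\dots,W_\ell]=(W_1^\top\otimes\cdots\otimes W_\ell^\top)A$, and $A[W]=A[W,\dots,W]$.
- $A^{(j)}$ is the part of $A$ with exactly $j$ indices in $V^\perp$ and the others in $V$. Thus $A=\sum_jA^{(j)}$ and $A^{(0)}=\Pi^{\otimes\ell}A$.
- $\mathcal N=\{A\in\mathcal S_d:A^{(0)}=0\}$.

The block $A^{(j)}$ has at most $d^jk^{\ell-j}$ coordinates. We call $A$ *$K$-balanced* if $\|A^{(j)}\|\le Kd^{j/2}k^{(\ell-j)/2}$ for every $j$. This implies $\|A\|=O(Kd^{\ell/2})$.

**Moments.** Let $g$ denote a standard Gaussian vector. The Hermite feature map, in any dimension, is
$$h(x)=(\ell!)^{-1/2}\,\mathbb E_g(x+\mathrm ig)^{\otimes\ell}.$$
We use its standard properties [11]. The tensor $h(g)$ has identity covariance on $\mathcal S_d$ and is orthogonal to all polynomials of lower degree. Also $\|h(x)\|=O((|x|^2+d)^{\ell/2})$. For $W^\top W=I$ and $0\preceq K\preceq I$,
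$$h(W^\top x)=h(x)[W],\qquad \mathbb E_g\,h\big(Kx+\sqrt{I-K^2}\,g\big)=K^{\otimes\ell}h(x).\tag{2}$$

Given a scale $s>0$, define
$$S_y=s^{-1}\mathbb E^S[h(X)\mid Y=y],\qquad T=s^{-1}\mathbb E^Th(X),\qquad S(a)=\sum_ya_yS_y.$$
By (1), we have
$$T=S(\alpha)^{(0)}+N,\qquad N\in\mathcal N.$$
The tensor $N$ is the part of the target moment that invariance leaves free.

**Definition 1.** Let $\kappa\ge d$. A random pair of domains has an *independent shift* with parameters $(\ell,\kappa,s)$ if the following holds. There is a tensor $N_0$ which, given the source domain, $V$ and $\alpha$, is centered Gaussian on $\mathcal N$ with some covariance $\Sigma$. With probability $1-o(1)$, equation (1) holds and:

- **(A1)** Every $S_y$ is $\kappa$-balanced, and $\|\Lambda^{-1}\|\le\kappa$.
- **(A2)** $|v^\top\mathrm{mat}(S(a)^{(0)})|\ge\kappa^{-1}k^{\ell/2}|a||v|$ for all $a\in\mathbb R^c$ and $v\in V$.
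- **(A3)** $\kappa^{-2}I\preceq\Sigma\preceq\kappa^2I$ and $\|N-N_0\|\le1$.

Conditions (A1) and (A2) involve only the source and $V$, which may be deterministic. Condition (A2) is a quantitative linear independence of the classes, required on the true subspace only. Condition (A3) says that the free part of the target is redrawn around the standard Gaussian reference. All three allow polynomial slack, and no randomness is required of moments of other orders.

**Random mixtures.** For $y\le c$ and $a\le M$, draw independent standard Gaussian vectors $\mu_{ya}$ and $\eta_{ya}$, and set
$$\mu'_{ya}=\Pi\mu_{ya}+\Pi^\perp\eta_{ya}.$$
Fix $\lambda\in(0,1]$. In the source, class $y$ is the uniform mixture of the $M$ Gaussians with means $\lambda\mu_{ya}$ and covariance $(1-\lambda^2)I$. In the target, $\mu'_{ya}$ replaces $\mu_{ya}$. Each mixture component therefore keeps its content in $V$ and receives a new style in $V^\perp$.

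**Proposition 1.** *Suppose $k\to\infty$, $M\ge d^{6\ell}$ and $\|\Lambda^{-1}\|\le d$. Then random mixtures have an independent shift with $\kappa=d$ and $s=\lambda^\ell/\sqrt M$.*

The proof is in Appendix A.

## 4 Recovering the Invariant Components

### 4.1 Identification by the Denoising MMD Loss

The moments available from noisy labels are
$$\tilde S_j=s^{-1}\mathbb E^S[h(X)\mathbf 1\{\hat Y=j\}].$$
They satisfy $\sum_j\beta_j\tilde S_j=S(\Lambda\beta)$. Let $\hat S_j$ and $\hat T$ be the sample versions of $\tilde S_j$ and $T$, and put
$$R(\beta)=T-\sum_j\beta_j\tilde S_j,\qquad \hat R(\beta)=\hat T-\sum_j\beta_j\hat S_j.$$
For $W\in\mathbb R^{d\times k}$ with $W^\top W=I$, equation (2) shows that the denoising MMD with feature map $h$ is
$$\Big\|\frac1m\sum_{i=1}^m\beta_{\hat y_i}h(W^\top x_i^S)-\frac1n\sum_{i=1}^nh(W^\top x_i^T)\Big\|^2=s^2\|\hat R(\beta)[W]\|^2.\tag{3}$$
This loss does not involve $Q$. We measure estimation error and sampling error by
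$$\mathrm{err}(W,\beta)=\|WW^\top-\Pi\|+|\beta-\beta^*|,\qquad \xi^2=\|\hat T-T\|^2+\sum_j\|\hat S_j-\tilde S_j\|^2.$$
If $\mathbb E\|h(X)\|^2\le H$ in both domains, then
$$\mathbb E\xi^2\le Hs^{-2}(1/m+1/n).\tag{4}$$

**Theorem 1.** *Consider an independent shift with $k^\ell\ge\kappa^{10}$. With probability $1-o(1)$ over the domains,*
$$\|R(\beta)[W]\|\ge\kappa^{-10}k^{\ell/2}\,\mathrm{err}(W,\beta)\tag{5}$$
*for all $W^\top W=I$ and $|\beta|\le2\kappa$. On this event, every global minimizer of (3) subject to $|\beta|\le\kappa$ has error at most $\kappa^7\xi$.*

The proof is in Appendix B. No condition is imposed on the learned projection. If $\kappa$, $H$ and $1/s$ are polynomial in $d$, then (4) gives polynomial sample complexity.

### 4.2 The Algorithm

The algorithm uses the data and the parameters $k,\ell,\kappa,s$.

1. Let $U$ contain the $k$ leading left singular vectors of the $d\times cd$ matrix
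$$\hat\Gamma=\big[\mathrm{mat}(\hat T)\mathrm{mat}(\hat S_1)^\top,\ \dots,\ \mathrm{mat}(\hat T)\mathrm{mat}(\hat S_c)^\top\big].$$
2. Let $\beta^{0}$ minimize $\|\hat R(\beta)[U]\|$ over $|\beta|\le\kappa$. This is a convex least-squares problem.
3. Starting from $(B,\beta)=(0,\beta^{0})$, run gradient descent with step size $\kappa^{-8}$ on
$$\tfrac12k^{-\ell}\|\hat R(\beta)[U+B]\|^2$$
over the linear space $\{(B,\beta):U^\top B=0\}$.

After $i$ steps, return $\beta^i$ and an orthonormal basis $W^i$ for the columns of $U+B^i$.

Step 1 explains the threshold. The roughly $k^\ell$ invariant moments are shared by the two domains, so their products add coherently. The roughly $d^\ell$ other products have random signs and sum to about $d^{\ell/2}$. The first contribution dominates when $k\gg\sqrt d$.

### 4.3 Convergence Analysis

**Theorem 2.** *Consider an independent shift with $(k/\sqrt d)^\ell\ge\kappa^{60}$. With probability $1-o(1)$ over the domains, for every sample with $\xi\le1$ and every $i\ge0$,*
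$$\mathrm{err}(W^i,\beta^i)\le\exp\Big(-\frac{i}{2\kappa^{30}}\Big)+\xi.$$

The proof is in Appendix C. If $\kappa\le d^A$ and $k\ge d^{1/2+\epsilon}$, the hypothesis holds for $\ell\ge60A/\epsilon$. Each step then takes polynomially many arithmetic operations. For fixed domains in the good event, the error tends to zero as the sample sizes and the number of steps grow.

The noise model is needed only to convert weights into class priors. Given any estimate $\hat\Lambda$, the vector $\hat\alpha=\hat\Lambda\beta^i$ satisfies
$$|\hat\alpha-\alpha|\le|\beta^i-\beta^*|+2\kappa\|\hat\Lambda-\Lambda\|.$$

## 5 The Barrier below the Threshold

### 5.1 Low-Degree Estimators

Consider random mixtures in which $V$ is uniformly distributed. Let $\alpha$ be a uniformly random rearrangement of a fixed probability vector $\bar\alpha$. An estimator has *degree $D$* if its coordinates are polynomials of total degree at most $D$ in the observed feature vectors. Their coefficients may depend arbitrarily on the observed labels and on independent randomness.

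**Theorem 3.** *The following hold uniformly in $M,\lambda,\pi,\bar\alpha,Q,m,n$. In (a) and (b), all estimators have degree $D\ge1$ with $Dk=o(\sqrt d)$.*

*(a) Even if the clean labels of both domains are observed,*
$$\mathbb E\|\hat\Pi-\Pi\|_F^2\ge k-o(1).$$

*(b) Suppose the target is unlabeled. Let $(X,Y)$ be a new target example whose features are also observed, and let $e_Y$ be its one-hot label. Then*
$$\mathbb E|\hat\alpha-\alpha|^2\ge(1-o(1))\,|\bar\alpha-\mathbf 1/c|^2,\qquad\mathbb E|\hat e-e_Y|^2\ge(1-o(1))(1-1/c).$$

*(c) Let $k=o(\sqrt d)$, and let the subscript $0$ refer to the model with $V=\{0\}$. Every square-integrable statistic $f$ of degree at most $d/(16(c+1))$ satisfies*
$$|\mathbb Ef-\mathbb E_0f|\le o(1)\sqrt{\mathrm{Var}_0f}.$$

The proof is in Appendix D. The bounds in (a) and (b) are asymptotically the risks of the constant guesses $0$ and $\mathbf 1/c$. Part (b) applies whether or not the estimator learns a linear representation. Part (c) shows that detecting the existence of invariant components needs degree linear in $d$.

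The exponent $1/2$ is sharp within this class of estimators. Suppose that $\pi$ is uniform and $M\ge d^{6\ell}$. With enough samples, a fixed multiple of $\mathrm{mat}(\hat T)\mathrm{mat}(\sum_j\hat S_j)^\top$ has degree $2\ell$ and satisfies
$$\mathbb E\|\hat\Pi-\Pi\|_F^2=O(d^{\ell+1}/k^{2\ell-2}).\tag{6}$$
This is proved in Appendix A. It tends to zero when $k\ge d^{1/2+\epsilon}$ and $\ell>1+1/\epsilon$.

### 5.2 General Algorithms

Low-degree bounds do not always predict the power of efficient algorithms [12], so we also give a reduction. A *planted equation* for a hidden unit vector $v\in\mathbb R^p$ is a standard Gaussian element of $\{F\in\mathcal S_p:\langle F,v^{\otimes\ell}\rangle=0\}$. It is a random form of degree $\ell$ with root $v$.

**Theorem 4.** *Let $d=pk$ with $k\to\infty$, and choose any $\alpha,\pi,Q$ with $\|\Lambda^{-1}\|\le d$. Given $ck^\ell$ independent planted equations for $v$, one can sample in expected polynomial time from a pair of domains that has an independent shift with*
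$$\kappa=d,\qquad s=d^{-2\ell},\qquad H\le2d^\ell,\qquad V=v\otimes\mathbb R^k.$$
*An estimate of $\Pi$ yields an estimate of $vv^\top$ with no larger error in operator norm.*

The proof is in Appendix E. Hence an efficient recovery algorithm for independent shifts with $k\asymp d^{1/2-\epsilon}$ would find the root from $O(p^{\gamma\ell})$ equations, where
$$\gamma=\frac{1-2\epsilon}{1+2\epsilon}<1.$$
The polynomial-time methods we know for solving or refuting such systems need on the order of $p^\ell$ equations [10, 13]. For refutation, Hsieh and Kothari [10] give evidence that this exponent is necessary.

### 5.3 Discussions

**The transition in one model.** Fix $0<\epsilon<1/4$, an invertible $Q$ and a positive $\pi$. Take random mixtures with $\ell=\lceil60/\epsilon\rceil$, $M=d^{6\ell}$ and $\lambda\ge d^{-O(1)}$. Averaged over the means, $X$ is standard Gaussian, so $H\le d^{\ell+1}$ with probability $1-o(1)$. Proposition 1 and Theorems 1–3 give the following picture.

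| Invariant dimension | Sample size | Computation |
|---|---|---|
| $d^\epsilon\le k\le d^{1/2-\epsilon}$ | polynomial | every estimator of degree $o(d^\epsilon)$ fails |
| $k\ge d^{1/2+\epsilon}$ | polynomial | polynomial time |

**The hidden components are informative.** Given $\Pi X$, a wrong mean at distance $\lambda\delta$ is nearer than the right one with probability at most $e^{-\lambda^2\delta^2/8}$. Here $\delta^2/2$ is chi-square with $k$ degrees of freedom. The nearest-mean classifier on $V$ therefore has expected error at most $cM(1+\lambda^2/2)^{-k/2}$ in both domains. For constant $\lambda$, this tends to zero throughout the hard range.

**Scope.** When mixture components are well separated, one can also pair them across domains by inner products, as in [5]. Theorem 2 needs no such components. It concerns linear representations and a Hermite kernel, whereas [23] uses a Gaussian kernel. Its polynomial exponents are large, and we have not optimized them.

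## 6 Conclusion

We have studied when conditional invariant components can be computed from a noisy source and an unlabeled target. Under independent shifts, the denoising MMD identifies $d^\epsilon$ components from polynomially many samples. It can be minimized efficiently when there are $d^{1/2+\epsilon}$ of them. A low-degree lower bound and an average-case reduction both place the barrier at the exponent $1/2$. Locating the threshold more finely than its exponent, and recovering nonlinear components, remain open.

## Appendix A: Proof of Proposition 1

We use two facts. First, let $Z=M^{-1/2}\sum_aZ_a$, where the $Z_a$ are i.i.d., centered and have identity covariance. If $\|K\|\le1$ and $\mathrm{rank}\,K\le r$, then
$$\mathrm{Var}(Z^\top KZ)\le2r+\mathbb E|Z_1|^4/M.\tag{A.1}$$
Indeed, the terms with $a\ne a'$ contribute at most $2\|K\|_F^2$, and they are uncorrelated with the diagonal terms.

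The second fact is Yurinskii's coupling.

**Theorem A.1** ([20, Chapter 10, Theorem 10]). *Let $Z_1,Z_2,\dots$ be finitely many independent centered vectors in $\mathbb R^r$, and let $b=27r\sum_a\mathbb E|Z_a|^3$. On a suitable probability space there is a centered Gaussian vector $G$, with the covariance of $\sum_aZ_a$, such that*
$$P\Big(\Big|\sum_aZ_a-G\Big|>1\Big)\le Cb\,(1+|\log b|/r),$$
*where $C$ is universal.*

**Proof of Proposition 1.** Fix $V$ and $\alpha$. Put $n_{ya}=h(\mu'_{ya})-h(\mu'_{ya})^{(0)}$. By (2),
$$S_y=M^{-1/2}\sum_ah(\mu_{ya}),\qquad N=M^{-1/2}\sum_{y,a}\alpha_yn_{ya},\qquad\mathbb E[n_{ya}\mid\mu_{ya}]=0.$$
The vectors $Z_a=(h(\mu_{ya}),n_{ya})_{y\le c}$ are i.i.d. and centered, with identity covariance on $(\mathcal S_d\times\mathcal N)^c$. They satisfy $\mathbb E|Z_a|^4=O(d^{2\ell})=o(M)$.

For (A1), use $\mathbb E\|S_y^{(j)}\|^2\le d^jk^{\ell-j}$ and Markov's inequality.

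For (A2), take an orthonormal basis $v_1,\dots,v_k$ of $V$. Consider the $ck\times ck$ Gram matrix of the vectors $v_i^\top\mathrm{mat}(S_y^{(0)})$. By rotation invariance on $V$, its mean is $k^{-1}\binom{k+\ell-1}{\ell}I\succeq(k^{\ell-1}/\ell!)I$. By (A.1), each entry has variance at most $3k^{\ell-1}$. The expected squared Frobenius deviation is thus $O(k^{\ell+1})=o(k^{2\ell-2})$, since $\ell\ge4$. With probability $1-o(1)$, the least eigenvalue is at least $k^{\ell-1}/(2\,\ell!)\ge k^\ell/d^2$. Evaluating the Gram matrix at $a\otimes v$ gives (A2).

For (A3), condition on the source means. The summands of $N$ are then independent and centered. Their total covariance $\Sigma$ has mean $|\alpha|^2I$ on $\mathcal N$, where $1/c\le|\alpha|^2\le1$. By independence,
$$\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2=O(d^{2\ell}/M)=o(1).$$
The conditional quantity $b$ in Theorem A.1 has expectation $O(d^\ell d^{3\ell/2}M^{-1/2})=o(1)$. Applying that theorem conditionally gives $N_0$. ∎

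**Proof of (6).** We have $\sum_j\tilde S_j=S(\pi)$. For uniform $\pi$,
$$\mathbb E\,\mathrm{mat}(T)\mathrm{mat}(S(\pi))^\top=\frac1{ck}\binom{k+\ell-1}{\ell}\Pi.$$
By (A.1), each of the $d^2$ entries has variance at most $3d^{\ell-1}$. Dividing by the scalar in front of $\Pi$ gives (6) for population moments. The sample version converges to this matrix in mean square as $m,n\to\infty$. ∎

## Appendix B: Proof of Theorem 1

Write $\omega=k^{\ell/2}$. Throughout, $d$ is large, so that $\kappa\ge d$ absorbs constants. We first show that only a small part of a balanced tensor is visible near $V$.

**Lemma B.1.** *Let $A$ be $K$-balanced. Suppose that $\|W_i\|\le2$ for all $i$, and that $\|\Pi^\perp W_i\|\le d^{-1/2}$ for all but at most two $i$. Then $\|A[W_1,\dots,W_\ell]\|\le4^\ell Kd\,\omega$.*

**Proof.** Substitute $W_i=\Pi W_i+\Pi^\perp W_i$ and expand into $2^\ell$ terms. A term with $j$ factors $\Pi^\perp W_i$ depends only on $A^{(j)}$, whose norm is at most $Kd^{j/2}\omega$. The product of the operator norms of its factors is at most $2^\ell d^{-(j-2)/2}$. ∎

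**Proof of Theorem 1.** Condition on $V$, $\alpha$ and a source for which (A1), (A2) and the bounds on $\Sigma$ hold. Then $|\beta^*|\le\kappa$. Since $\|\Lambda b\|_1\le|b|$, the tensor $S(\Lambda b)$ is $\kappa|b|$-balanced for every $b$.

Put $N_1=N-N_0\in\mathcal N$. By (A3) and Markov's inequality, with probability $1-o(1)$ we have $\|N_1\|\le1$ and $N_0$ is $\frac12\kappa^2$-balanced. On this event, the tensors $T$ and
$$R_0=N_0-\big(S(\alpha)-S(\alpha)^{(0)}\big)\in\mathcal N$$
are $\kappa^2$-balanced. For $|\beta|\le2\kappa$, the tensor $R(\beta)$ is $3\kappa^2$-balanced. With $b=\beta^*-\beta$, we have $|b|\le3\kappa$ and
$$R(\beta)=R_0+N_1+S(\Lambda b).$$

Let $t=\|\Pi^\perp W\|=\|WW^\top-\Pi\|$. For any tensor $A$,
$$A[W]-A^{(0)}[W]=\sum_{i=1}^\ell A[\Pi W,\dots,\Pi W,\Pi^\perp W,W,\dots,W],\tag{B.1}$$
where $\Pi^\perp W$ is in position $i$. Lemma B.1 therefore gives
$$\|R(\beta)[W]-S(\Lambda b)^{(0)}[W]\|\le\kappa^4t\,\omega\qquad\text{if }t\le d^{-1/2}.\tag{B.2}$$

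*Case 1: $t\le\kappa^{-7}|b|$.* Here $t\le3\kappa^{-6}$. The restriction of $W^\top$ to $V$ has singular values at least $\sqrt{1-t^2}$. By (A2) and $|\Lambda b|\ge|b|/\kappa$,
$$\|S(\Lambda b)^{(0)}[W]\|\ge(1-t^2)^{\ell/2}\kappa^{-2}\omega|b|.$$
Together with (B.2), this yields $\|R(\beta)[W]\|\ge\frac12\kappa^{-2}\omega|b|$, which implies (5).

*Case 2: $t>\kappa^{-7}|b|$.* We divide by $t$, so that one net covers all distances from $V$. Put $E=\Pi^\perp W/t$ and $z=b/t$, and define the polynomial map
$$\Psi(W,E,z)=\sum_{i=1}^\ell R_0[\Pi W,\dots,\Pi W,E,W,\dots,W]+S(\Lambda z)[W].$$
By (B.1), applied to $R_0$ and $N_1$,
$$\|t^{-1}R(\beta)[W]-\Psi(W,E,z)\|\le\ell.\tag{B.3}$$

Let $\mathcal Z$ be the set of triples arising in this case. It does not depend on $N_0$, and it lies in a ball of radius $\kappa^8$ in dimension $2dk+c$. On the convex set $\|W\|\le1$, $\|E\|\le1$, $|z|\le\kappa^7$, the Lipschitz constant of $\Psi$ is $O(\kappa^8d^{\ell/2})\le\kappa^{\ell+9}$. Choose a $\kappa^{-\ell-9}$-net inside $\mathcal Z$ with $\exp(O(\kappa^2\log\kappa))$ points.

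At a fixed net point, $\Psi$ equals $N_0[W]/t$ plus a constant. It is Gaussian on $\mathcal S_k$, with covariance at least
$$\kappa^{-2}t^{-2}\big(I-(W^\top\Pi W)^{\otimes\ell}\big).$$
The matrix $W^\top\Pi W$ has eigenvalues in $[0,1]$, one of which is $1-t^2$. In its eigenbasis, consider the monomials that contain the corresponding eigenvector. They span a subspace of dimension
$$r=\binom{k+\ell-2}{\ell-1}\ge\frac{\omega^2}{\kappa\,(\ell-1)!}.$$
The projection of $\Psi$ onto this subspace has covariance at least $\kappa^{-2}I$, so its density is at most $(\kappa^2/2\pi)^{r/2}$. A ball of radius $a$ in $\mathbb R^r$ has volume at most $(2\pi ea^2/r)^{r/2}$. Hence
$$P\big(\|\Psi\|\le\sqrt r/(e\kappa)\big)\le e^{-r/2}.$$

Since $\omega^2\ge\kappa^{10}$, a union bound over the net has failure probability $o(1)$. The Lipschitz bound and (B.3) then give, throughout Case 2,
$$t^{-1}\|R(\beta)[W]\|\ge\frac{\sqrt r}{e\kappa}-1-\ell\ge\kappa^{-2}\omega.$$
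As $t+|b|\le2\kappa^7t$, this proves (5).

Finally, $\|\hat R(\beta)-R(\beta)\|\le2\kappa\xi$ for $|\beta|\le\kappa$, and the population loss vanishes at the truth. An empirical minimizer therefore has $\|R(\hat\beta)[\hat W]\|\le4\kappa\xi$. By (5), its error is at most $4\kappa^{11}\xi/\omega\le\kappa^7\xi$. ∎

## Appendix C: Proof of Theorem 2

Because $k\le d$, we have $\omega\ge(k/\sqrt d)^\ell\ge\kappa^{60}$. We work on the event of Appendix B. Lemma C.1 places the starting point near the truth, and Lemma C.2 describes the loss there.

**Lemma C.1.** *With probability $1-o(1)$ over the domains, whenever $\xi\le1$,*
$$t_0:=\|\Pi^\perp U\|\le2\kappa^{-53},\qquad|\beta^0-\beta^*|\le3\kappa^{-39}.$$

**Proof.** For a tensor $A$, let $\Gamma(A)$ be the matrix with blocks $\mathrm{mat}(A)\mathrm{mat}(\tilde S_j)^\top$. The columns of $\Gamma_*=\Gamma(S(\alpha)^{(0)})$ lie in $V$. For every unit $v\in V$, condition (A2) gives
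$$v^\top\Gamma_*(\beta^*\otimes v)=|v^\top\mathrm{mat}(S(\alpha)^{(0)})|^2\ge\kappa^{-2}\omega^2/c.$$
Since $|\beta^*|\le\kappa$, the $k$-th singular value satisfies $\sigma_k(\Gamma_*)\ge\kappa^{-4}\omega^2$.

Each entry of $\Gamma(N_0)$ is a linear function of $N_0$. Summing their variances gives
$$\mathbb E\|\Gamma(N_0)\|_F^2\le\kappa^2d\sum_j\|\tilde S_j\|^2=O(\kappa^5d^\ell).$$
Thus $\|\Gamma(N_0)\|\le\frac12\kappa^3d^{\ell/2}$ with probability $1-O(1/\kappa)$. The contributions of $N_1$ and of the sampling error are $O(\kappa^2d^{\ell/2})$. Consequently $\Delta=\hat\Gamma-\Gamma_*$ satisfies
$$\|\Delta\|\le\kappa^3d^{\ell/2}=\kappa^3\omega^2(\sqrt d/k)^\ell\le\kappa^{-57}\omega^2.$$
Since $\Pi^\perp\hat\Gamma=\Pi^\perp\Delta$, we get $t_0\le\|\Delta\|/\sigma_k(\hat\Gamma)\le2\kappa^{-53}$.

By the optimality of $\beta^0$ and (B.2),
$$\|R(\beta^0)[U]\|\le\|R(\beta^*)[U]\|+4\kappa\xi\le\kappa^4t_0\omega+4\kappa.$$
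Inequality (5) now gives the second claim. ∎

Write $\theta=(B,\beta)$, with the Euclidean norm, and let $\Phi(\theta)=R(\beta)[U+B]/\omega$. Define $\hat\Phi$ in the same way from $\hat R$. There is a unique $B^*$ with $U^\top B^*=0$ such that $U+B^*$ spans $V$. It satisfies $\|B^*\|=t_0/\sqrt{1-t_0^2}\le2t_0$. Put $\theta^*=(B^*,\beta^*)$. Then $\Phi(\theta^*)=0$, and the starting point is within $\kappa^{-31}$ of $\theta^*$.

**Lemma C.2.** *On the ball $|\theta-\theta^*|\le1/\kappa$, the first two derivatives of $\Phi$ have norm at most $\kappa^4$. On the same ball, $\hat\Phi-\Phi$ and its derivative have norm at most $\nu:=\kappa^{-58}\xi$. The Jacobian $J=\Phi'(\theta^*)$ satisfies $\|Jx\|\ge\kappa^{-11}|x|$ for all $x$.*

**Proof.** On this ball, $|\beta|\le2\kappa$ and $\|U+B\|\le2$. Also
$$\|\Pi^\perp(U+B)\|=\|\Pi^\perp(B-B^*)\|\le d^{-1/2}.$$
A first or second derivative of $\Phi$ along unit directions is a sum of $O(1)$ terms $A[W_1,\dots,W_\ell]/\omega$. In each term, $A$ is $3\kappa^2$-balanced and at most two of the $W_i$ differ from $U+B$. Lemma B.1 bounds the sum by $O(\kappa^2d)\le\kappa^4$. The sampling perturbation and its derivative are $O(\kappa\xi/\omega)\le\nu$.

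For the Jacobian, write $U+B=W(I+B^\top B)^{1/2}$ with $W^\top W=I$. Then $\|R(\beta)[U+B]\|\ge\|R(\beta)[W]\|$. Since $U^\top(B-B^*)=0$, we have $\|\Pi(B-B^*)\|\le t_0\|B-B^*\|$. Therefore
$$\|\Pi^\perp W\|\ge\tfrac12\|\Pi^\perp(B-B^*)\|\ge\frac{\|B-B^*\|_F}{4\sqrt k}.$$
By (5), $\|\Phi(\theta)\|\ge\kappa^{-11}|\theta-\theta^*|$. Let $\theta\to\theta^*$ along the direction $x$. ∎

**Proof of Theorem 2.** Suppose that the current distance $\delta=|\theta-\theta^*|$ is at most $\kappa^{-31}$. By Lemma C.2,
$$\|\hat\Phi(\theta)-J(\theta-\theta^*)\|\le\kappa^4\delta^2+\nu,\qquad\|\hat\Phi'(\theta)-J\|\le\kappa^4\delta+\nu.$$
The gradient $\hat\Phi'(\theta)^\top\hat\Phi(\theta)$ thus differs from $J^\top J(\theta-\theta^*)$ by at most $3\kappa^8\delta^2+3\kappa^4\nu$. Also $\|I-\kappa^{-8}J^\top J\|\le1-\kappa^{-30}$. The next distance is therefore at most
$$(1-\kappa^{-30})\delta+3\delta^2+3\kappa^{-4}\nu\le\big(1-\tfrac12\kappa^{-30}\big)\delta+3\kappa^{-62}\xi.$$
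This is again at most $\kappa^{-31}$. By induction, the distance after $i$ steps satisfies
$$\delta_i\le\kappa^{-31}e^{-i/(2\kappa^{30})}+6\kappa^{-32}\xi.$$
Finally, $\|\Pi^\perp W^i\|\le\|B^i-B^*\|$, so $\mathrm{err}(W^i,\beta^i)\le2\delta_i$. ∎

## Appendix D: Proof of Theorem 3

We first consider polynomials of the mixture means. Randomly permute the $M$ target means within each class, which does not change the target distribution. Let $\mathbb P_\Pi$ be the resulting law of all the means $(\mu,\mu')$, and let $\mathbb P$ be its average over $\Pi$. Under $\mathbb Q$, all the means are independent standard Gaussians. Norms and inner products of functions refer to $\mathbb Q$.

Define the operator $\mathsf K_\Pi$ by
$$(\mathsf K_\Pi f)(\mu)=\mathbb E_{\mathbb P_\Pi}[f(\mu')\mid\mu].$$
It is the product of two commuting orthogonal projections. One averages over the $V^\perp$ coordinates, and the other symmetrizes within classes. Both preserve Hermite degree.

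Let $\mathcal B_j$ be an orthonormal basis of the Hermite polynomials of exact degree $j$ in one array of means. Put
$$L_{\Pi,j}(\mu,\mu')=\sum_{u,w\in\mathcal B_j}\langle u,\mathsf K_\Pi w\rangle\,u(\mu)w(\mu'),\qquad L_j=\mathbb E_\Pi L_{\Pi,j}.$$
These polynomials have exact Hermite degree $2j$, and $L_{\Pi,0}=1$. Checking on products of basis elements shows that every polynomial $f$ satisfies
$$\mathbb E_{\mathbb P_\Pi}f=\sum_{j\ge0}\langle f,L_{\Pi,j}\rangle.\tag{D.1}$$

Lemma D.1 bounds these coefficients. Lemma D.2 then shows that $\mathbb P$ and $\mathbb Q$ give nearly the same mean square to every polynomial of low degree.

**Lemma D.1.** *Let $k\le d/4$. Let $\Pi,\Pi'$ be independent uniform projectors of rank $k$, and put $q=\mathrm{tr}(\Pi\Pi')$. Then*
$$0\le\langle L_{\Pi,j},L_{\Pi',j}\rangle\le((c+1)q)^j,$$
*and*
$$\|L_j\|_2^2\le\mathbb E((c+1)q)^j\le b_j:=\Big(\frac{4(c+1)(k^2+2j)}d\Big)^j.$$

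**Proof.** The inner product equals the trace of $\mathsf K_\Pi\mathsf K_{\Pi'}\mathsf K_\Pi$ on Hermite degree $j$. Diagonalize $\Pi\Pi'\Pi$, with eigenvalues $x_i\ge0$ summing to $q$. By (2), the three coordinate averagings multiply the Hermite monomial with multi-index $\mathbf n$, in a single mean, by $x^{\mathbf n}=\prod_ix_i^{n_i}$.

The functions that are symmetric within classes therefore have an eigenbasis indexed by multisets of pairs $(y,\mathbf n)$ with $\mathbf n\ne0$. Each class occurs at most $M$ times, and the eigenvalue is the product of the $x^{\mathbf n}$. We overcount by summing over all ordered lists of pairs with total degree $j$. The monomials $x^{\mathbf n}$ of degree $i$ sum to at most $q^i$. For $j\ge1$, the trace is thus at most
$$q^j\sum_{r=1}^j\binom{j-1}{r-1}c^r\le((c+1)q)^j.$$

To bound the moments of $q$, let $G$ be a $d\times k$ standard Gaussian matrix. Write $G=W'(G^\top G)^{1/2}$. Then $W'$ is a uniform orthonormal frame, independent of $G^\top G$. By symmetry, $\mathbb E(G^\top G)^{1/2}=\gamma I$ for a scalar $\gamma$. Gordon's inequality $\mathbb E\sigma_{\min}(G)\ge\sqrt d-\sqrt k$ [6, Theorem II.13] gives $\gamma^2\ge d/4$.

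With $\Pi=WW^\top$ and $\Pi'=W'W'^\top$, we have $q=\|W^\top W'\|_F^2$ and $\mathbb E[W^\top G\mid W,W']=\gamma W^\top W'$. Jensen's inequality gives
$$\mathbb Eq^j\le\gamma^{-2j}\,\mathbb E\|W^\top G\|_F^{2j}=\gamma^{-2j}\prod_{i=0}^{j-1}(k^2+2i).\qquad∎$$

**Lemma D.2.** *If $Dk=o(\sqrt d)$, then uniformly over vector-valued polynomials $f$ of degree at most $D$,*
$$\mathbb E_{\mathbb P}|f|^2=(1+o(1))\,\mathbb E_{\mathbb Q}|f|^2.$$

**Proof.** It suffices to treat scalar $f$ with $\|f\|_2=1$. Gaussian hypercontractivity [11, Chapter 5] states that $\|F\|_u\le(u-1)^{\deg F/2}\|F\|_2$ for polynomials $F$ and $u\ge2$. For $1\le j\le D$, apply Hölder's inequality with exponents $1+j/D$ and $1+D/j$. This gives
$$|\langle f^2,L_j\rangle|\le(1+2j/D)^D(D/j)^j\|L_j\|_2\le(e^2D/j)^j\sqrt{b_j}.$$
Since $k^2+2j\le3k^2j^2$, equation (D.1) yields
$$|\mathbb E_{\mathbb P}f^2-1|\le\sum_{j=1}^D\Big(e^2\sqrt{12(c+1)}\,\frac{Dk}{\sqrt d}\Big)^j=o(1).\qquad∎$$

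**Proof of Theorem 3.** Let $k=o(\sqrt d)$ and $j_{\max}=\lfloor d/(32(c+1))\rfloor$. Each fixed $b_j$ with $j\ge1$ tends to zero. For large $d$, we have $b_j\le2^{-j}$ for all $j\le j_{\max}$. Hence
$$\sum_{j=1}^{j_{\max}}b_j=o(1).\tag{D.2}$$

Arrange the target means in $c$ groups. Group $i$ has weight $\bar\alpha_i$ and belongs to class $\sigma(i)$, where $\sigma$ is a uniform permutation. Let $\zeta$ collect the remaining randomness: source labels, label noise, target group indices, component indices, Gaussian sampling noise and the estimator's coins. Then $\zeta$ is independent of $\sigma$, $\Pi$ and the means.

Given $\zeta$, every observed feature vector is affine in the means. Given $(\zeta,\sigma)$, an estimator of degree $D$ is therefore a polynomial $f$ of degree at most $D$ in the means. Both lemmas apply conditionally, because reordering the groups preserves $\mathbb Q$.

*(a)* Put $F=\mathbb E_\Pi\big[\Pi\sum_{j\le D}L_{\Pi,j}\big]$. By (D.1), $\mathbb E\langle f,\Pi\rangle=\langle f,F\rangle$. Lemma D.1 and (D.2) give
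$$\|F\|_2^2\le\sum_{j=0}^D\mathbb E\big[q\,((c+1)q)^j\big]\le\sum_{j=1}^{D+1}b_j=o(1).$$
By Lemma D.2, for large $d$,
$$\mathbb E\|f-\Pi\|_F^2\ge\tfrac12\|f\|_2^2-2\|f\|_2\|F\|_2+k\ge k-2\|F\|_2^2.$$
Average over $(\zeta,\sigma)$.

*(b)* Both $\alpha$ and $e_Y$ are functions $\vartheta(\zeta,\sigma)$. Without target labels, the polynomial $f=f_\zeta$ does not depend on $\sigma$. Apply Lemma D.2 to $f_\zeta-\vartheta(\zeta,\sigma)$ and average:
$$\mathbb E|f-\vartheta|^2\ge(1-o(1))\,\mathbb E_{\zeta,\sigma}\mathbb E_{\mathbb Q}|f_\zeta-\vartheta|^2\ge(1-o(1))\,\mathbb E\big|\vartheta-\mathbb E[\vartheta\mid\zeta]\big|^2.$$
In both cases $\mathbb E[\vartheta\mid\zeta]=\mathbf 1/c$, which gives the stated bounds.

*(c)* Given $(\zeta,\sigma)$, equation (D.1) and the Cauchy–Schwarz inequality give
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\mathrm{Var}_{\mathbb Q}(f)\sum_{j=1}^{j_{\max}}b_j.$$
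Average over $(\zeta,\sigma)$, and use (D.2) and the law of total variance. ∎

## Appendix E: Proof of Theorem 4

The proof assembles the equations into tensors that vanish on $V$, and then realizes tensors as moments. The following lemma performs the second step.

**Lemma E.1.** *Let $s=d^{-2\ell}$ and let $d$ be large. For every $A\in\mathcal S_d$ with $\|A\|\le d^\ell$, there is a probability density $p_A$ with $\mathbb E_{p_A}h=sA$. It is at most twice the standard Gaussian density and can be sampled in expected polynomial time. For any subspace $V$, its marginal on $V$ depends only on $A^{(0)}$.*

**Proof.** Let $\varphi_u$ be the Gaussian density with covariance $u^2I$, and take $u^{-2}=1+1/d$. Define
$$p_A(x)=\varphi_1(x)+s\,u^{-\ell}\varphi_u(x)\langle A,h(x/u)\rangle.$$
We have $\varphi_u/\varphi_1\le\sqrt e\,e^{-|x|^2/(2d)}$. With the bound on $\|h\|$, this gives
$$|p_A/\varphi_1-1|=O(s\|A\|d^{\ell/2})\le1.$$
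Since $\mathbb Eh(g)=0$, the function $p_A$ is a density. Rejection sampling from $\varphi_1$ takes two trials on average.

The polynomial $h(ug)-u^\ell h(g)$ has degree less than $\ell$. Therefore
$$\mathbb E_{p_A}h=su^{-\ell}\,\mathbb E\big[h(ug)\langle A,h(g)\rangle\big]=sA.$$
By (2) with $K=\Pi$, integrating over $V^\perp$ replaces $A$ by $A^{(0)}$. ∎

**Proof of Theorem 4.** Identify $\mathbb R^d$ with $\mathbb R^p\otimes\mathbb R^k$, so that $\mathcal S_p\otimes\mathcal S_k$ is a subspace of $\mathcal S_d$. The symmetric tensors on $V=v\otimes\mathbb R^k$ form the subspace $v^{\otimes\ell}\otimes\mathcal S_k$.

Take an orthonormal basis $E_1,\dots,E_r$ of $\mathcal S_k$, where $r\le k^\ell$. For each class $y$, use $r$ of the given equations $F_{y1},\dots,F_{yr}$ to form
$$Z_y=\sum_{i=1}^rF_{yi}\otimes E_i+G'_y.$$
Here $G'_y$ is a fresh standard Gaussian on the orthogonal complement of $\mathcal S_p\otimes\mathcal S_k$ in $\mathcal S_d$. The construction does not use $v$. The $Z_y$ are exactly independent standard Gaussians on $\mathcal N$.

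Draw fresh standard Gaussians $G_y\in\mathcal S_d$, and set
$$S_y=(G_y-Z_y)/\sqrt2,\qquad T_y=(G_y+Z_y)/\sqrt2.$$
Then $S_y^{(0)}=T_y^{(0)}=G_y^{(0)}/\sqrt2$. The projections of all the $S_y$ and $T_y$ onto $\mathcal N$ are independent standard Gaussians, and they are independent of these common blocks.

Give class $y$ the density $p_{S_y}$ in the source and $p_{T_y}$ in the target. If a tensor has norm greater than $d^\ell$, which happens with probability $o(1)$, use $\varphi_1$ for it instead. Outside this event, Lemma E.1 gives the prescribed moments, the invariance (1), and $H\le2d^\ell$.

Conditions (A1) and (A2) follow as in Appendix A. The mean of the Gram matrix is halved, and for Gaussian vectors (A.1) holds without its last term. Condition (A3) holds with $N_0=\sum_y\alpha_y(T_y-T_y^{(0)})$ and $\Sigma=|\alpha|^2I$.

Finally, $\Pi=vv^\top\otimes I$. The matrix $(I\otimes e_1)^\top\hat\Pi(I\otimes e_1)$ is therefore within $\|\hat\Pi-\Pi\|$ of $vv^\top$. ∎
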